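\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\zo}{\{0,1\}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\Alt}{\mathfrak{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Mix}{\mathrm{Mix}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Verify}{\textsc{Verify}}
\newcommand{\JuntaScan}{\textsc{Junta-Scan}}
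\newcommand{\PairScan}{\textsc{Correlation-Scan}}

\title{A Junta Theorem for Testing Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the detection of truncation of the uniform distribution on $\zo^n$ by an \emph{arbitrary} Boolean function $f$ of constant volume, when the order of the variables is unknown. We show that below $\sqrt n$ samples, the junta case is essentially the general case. For every fixed $\gamma>0$ and every $m\le n^{1/2-\gamma}$ there are $O(m/\log n)$ variables such that $m$ samples cannot tell the truncated distribution from one whose density depends only on those variables and on the Hamming weight. If the signs of the variables are also unknown, the Hamming weight can be replaced by its parity. Both the number of variables and the exponent $1/2$ are optimal.

We also give a formula for the sample complexity of detecting truncation by an unknown relabeling of $f$, for every $f$ with volume bounded away from $0$ and $1$. It is always tight up to logarithmic factors, and it is tight up to constant factors when the sample complexity is at most $n^{1/2-\gamma}$.
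\end{abstract}

\section{Introduction}

A sample is \emph{truncated} if the points outside some set were discarded before the statistician saw it. Estimation from such samples is an old subject. The prior question, whether any truncation took place, has been studied for monotone sets~\cite{RS09}, convex sets~\cite{DNS23}, juntas~\cite{HN23} and polynomial threshold functions~\cite{DLNS24}. Each of these works fixes a family of sets and designs a tester for it. Here we ask the converse question: \emph{what must a set look like, if truncation by it can be detected from few samples?}

Juntas, the functions of few variables, supply the basic example. He and Nadimpalli~\cite{HN23} detect truncation by a $k$-junta of volume bounded away from $1$ with $O(2^{k/2}\log^{1/2}\binom nk+\log\binom nk)$ samples, by scanning all sets of $k$ variables. They suggest that a tester has no choice but to find the relevant variables. We prove that a principle of this kind holds with no junta assumption at all. For any truncating set of constant volume, a tester with $n^{1/2-\Omega(1)}$ samples sees only a few variables and the Hamming weight.

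If the truncating set is known, detection is trivial. We assume just one kind of ignorance, which all of the families above share: the tester does not know the order of the variables.

\paragraph{Notation.} Let $\calP$ be a probability measure on a space on which the symmetric group $\Sym_n$ acts by measure-preserving maps, and write $(\pi F)(x):=F(\pi^{-1}x)$. A \emph{$B$-density} is a function $F$ with $0\le F\le B$ and $\E_\calP F=1$; we identify it with the distribution $F\cdot\calP$. The main example is the uniform distribution $\calP=\calU_n$ on $\zo^n$. There, truncation by $f:\zo^n\to\zo$ has density $F=f/\vol(f)$ with $\vol(f):=\E f$, so $B=1/\vol(f)$. Gaussian space is another example.

For $S\subseteq[n]$, let $H_S$ be the group of even permutations that fix $S$ pointwise, and put
\[
F_S:=P_SF:=\E_{\pi\in H_S}[\pi F].
\]
On the hypercube, $F_S=\E[F\mid x_S,\,|x|]$ whenever $|S|\le n-3$, where $|x|$ is the Hamming weight. We also write $F_S^\oplus:=\E[F\mid x_S,\,|x|\bmod 2]$, and we let $\Gamma_n$ be the group generated by permutations and negations of the variables. For a group $G$,
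\[
\Mix^m_G(F):=\E_{\pi\in G}\big[(\pi F)^{\otimes m}\big]
\]
is the law of $m$ samples from $F$ after one random element of $G$ has been applied to all of them.

\subsection{Our Results}

Throughout, $\gamma\in(0,1/4]$ is fixed and $n$ is sufficiently large in terms of $\gamma$.

\subsubsection{A Junta Theorem}

\begin{theorem}\label{thm:junta}
Let $F$ be a $B$-density, let $mB\le n^{1/2-\gamma}$, and put $k:=8mB/(\gamma^2\ln n)$.
\begin{itemize}
\item[(a)] There is a set $S$ with $|S|\le k$ and $\dtv\big(\Mix^m_{H_S}(F),\,F_S^{\otimes m}\big)\le n^{-\gamma/20}$. In particular,
\[
\dtv\big(\Mix^m_{\Sym_n}(F),\ \Mix^m_{\Sym_n}(F_S)\big)\le n^{-\gamma/20}.
\]
\item[(b)] If $\calP=\calU_n$, there is a set $S$ with $|S|\le k$ and
\[
\dtv\big(\Mix^m_{\Gamma_n}(F),\ \Mix^m_{\Gamma_n}(F_S^\oplus)\big)\le 2n^{-\gamma/20}.
\]
\end{itemize}
\end{theorem}

The densities $F$ and $F_S$ may be very far apart. The theorem says that no test on $m$ samples that ignores the names of the variables can notice the difference. Any tester for a permutation-closed class can be made to ignore these names at no cost. It must then also detect $F_S$, for each $F$ in the class. For constant $B$, neither the bound $O(m/\log n)$ nor the exponent $1/2$ can be improved (Section~\ref{sec:sharp}).

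\subsubsection{Upper and Lower Bounds for Every Function}

For a density $F\ne1$, let $m^*(F)$ be the least number of samples with which a tester can answer ``un-truncated'' on $\calP$ and ``truncated'' on every $\pi F$, $\pi\in\Sym_n$, each with probability at least $99/100$. We express $m^*(F)$ through the overlap $\phi(\pi):=\E[F\cdot\pi F]-1$ of $F$ with its own relabelings. Let $a_S$ and $s_S$ be the mean and the standard deviation of $\phi$ over $H_S$; note that $a_S=\Var(F_S)$. Put
\[
\ell_S:=1+|S|\ln n,\qquad
M_1:=\min_{S\subseteq[n]}\frac{\ell_S}{a_S},\qquad
M_2:=\min_{|S|\le n/2}\frac{\sqrt{\ell_S}}{s_S}.
\]

\begin{theorem}\label{thm:ub}
Every $B$-density $F\neq1$ has $m^*(F)=O(BM_1)$. If $M_2\le n$, then also $m^*(F)=O(B^2M_2)$.
\end{theorem}

The two bounds come from two algorithms, both of which try every possible location of $S$.
\begin{enumerate}
\item \JuntaScan\ looks for the marginal $F_S$. When it succeeds, it also finds a set of variables on which the truncation is visible.
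\item \PairScan\ looks for correlation between pairs of samples.
\end{enumerate}
No function admits a substantially better third method:

\begin{theorem}\label{thm:lb}
Every $B$-density $F\ne1$ satisfies
\[
m^*(F)=\Omega\Big(\min\Big\{\frac{M_1}{\ln n},\ \frac{M_2}{\sqrt{\ln n}},\ \frac nB\Big\}\Big)
\qquad\text{and}\qquad
m^*(F)>\min\Big\{\frac{\gamma M_1}{16},\ \frac{n^{1/2-\gamma}}{B}\Big\}.
\]
\end{theorem}

Suppose $\vol(f)$ is bounded away from $0$ and $1$. Taking $S=[n]$ shows that $M_1=O(n\log n)$. So the two theorems give
\[
m^*(F)=\widetilde\Theta\big(\min\{M_1,M_2,n\}\big),\qquad\text{and}\qquad m^*(F)=\Theta(M_1)\ \text{ if }\ m^*(F)\le n^{1/2-\Omega(1)},
\]
where $\widetilde\Theta$ hides a factor $O(\log n)$ on each side.

\subsubsection{Consequences}

We can now say exactly which symmetric classes share the logarithmic sample complexity of juntas. Write $\chi_U(x):=(-1)^{\sum_{i\in U}x_i}$ and $\widehat f(U):=\E[f\chi_U]$.

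\begin{corollary}\label{cor:log}
Let $\mathcal C_n$ be a class of Boolean functions on $\zo^n$ that is closed under $\Gamma_n$, and whose members have volume at least a fixed $\alpha>0$. Truncation by $\mathcal C_n$ can be detected with $O(\log n)$ samples if and only if there are constants $k,\tau>0$ such that, for all large $n$, every $f\in\mathcal C_n$ has
\[
|\widehat f(U)|\ge\tau\ \text{ for some $U$ with }1\le\min\{|U|,n-|U|\}\le k,\qquad\text{or}\qquad \widehat f([n])^2\ge\frac{\tau}{\ln n}.
\]
\end{corollary}

The results also apply to labeled examples. Let $k_\eps(f)$ be the least $|S|$ for which $f$ is within distance $\eps$ of a Boolean function of $(x_S,|x|)$.

\begin{corollary}\label{cor:iso}
Fix $\eps>0$. For large $n$, the following holds for every $f:\zo^n\to\zo$.
\begin{itemize}
\item[(a)] Consider testing, from uniform labeled examples, whether a function is a relabeling of $f$ or is $\eps$-far from all relabelings. This takes $O(1+k_{\eps/3}(f)\log n)$ examples, and it requires $\Omega(\min\{k_{2\eps}(f)\log n,\,n^{1/2-\gamma}\})$.
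\item[(b)] Suppose that one algorithm learns every relabeling of $f$ to error $\eps$ under $\calU_n$, with probability at least $1/2$, from $1\le m\le n^{1-\gamma}$ examples or membership queries. Then $k_{3\eps}(f)=O(m/\log n)$.
\end{itemize}
The implied constants depend only on $\eps$ and $\gamma$.
\end{corollary}

\subsection{Related Work}

Beretta, Harms and Koch~\cite{BHK25} proved that the upper bound of~\cite{HN23} is tight for the class of all $k$-juntas, when the truncated mass is a small constant. Like the bounds of~\cite{RS09,DNS23,DLNS24}, this concerns the worst case over a particular class. We know of no earlier characterization that applies to arbitrary truncating sets. \JuntaScan\ is a variant of the scan in~\cite{HN23}, and pairwise statistics are used in~\cite{DNS23,DLNS24}. We count only samples; see~\cite{Var26} for the computational hardness of juntas.

Friedgut's junta theorem~\cite{Fri98} assumes small total influence and concludes closeness to a junta. Theorem~\ref{thm:junta} assumes only boundedness and concludes indistinguishability. Functions of $(x_S,|x|)$ are called \emph{partially symmetric}. A function with polynomially many distinct relabelings is partially symmetric with $|S|=O(1)$~\cite{CK91,CFGM12}, and Proposition~\ref{prop:tail} below is a robust form of this fact. Blais, Weinstein and Yoshida~\cite{BWY15} conjectured that partial symmetry governs isomorphism testing with queries. Corollary~\ref{cor:iso}(a) is the analogue for random examples; it gives no lower bound for queries. Other results on testing from random examples appear in~\cite{AHW16,BY19}.

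Our one deep tool is the level-$d$ inequality of Keevash and Lifshitz~\cite{KL23}, which sharpens that of~\cite{FKLM20}. The restriction argument through which we apply it also follows their work. We further use the second moment method~\cite{IS03}, a potential argument in the spirit of correlation rounding~\cite{RT12}, and fractional moments combined with a change of measure, a device from the study of disordered systems~\cite{DGLT09}.

\section{Preliminaries}

Expectations, norms and inner products are taken with respect to $\calP$ unless another measure is shown. The operator $P_S$ is a conditional expectation. It satisfies $P_SP_{S'}=P_S$ for $S\subseteq S'$, and $\sigma P_S\sigma^{-1}=P_{\sigma(S)}$.

Let $\calQ$ be invariant under a finite group $G$, let $R$ be a density with respect to $\calQ$, and put $\phi(\pi):=\ip{R-1,\pi(R-1)}_\calQ$. Expanding the square of the likelihood ratio gives
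\begin{equation}\label{eq:second}
1+4\,\dtv\big(\Mix^m_G(R),\calQ^{\otimes m}\big)^2\ \le\ \E_{\pi\in G}(1+\phi(\pi))^m\ \le\ \E_{\pi\in G}\,e^{m\phi(\pi)}.
\end{equation}

For $N\ge6$, every nontrivial irreducible representation of the alternating group $\Alt_N$ has dimension at least $N-1$. Schur orthogonality therefore gives the following standard bound (cf.~\cite{Gow08}).

\begin{fact}\label{fact:quasi}
For $N\ge 6$ and vectors $v,w$ in an orthogonal representation of $\Alt_N$, the variance of $\ip{w,\tau v}$ over $\tau\in\Alt_N$ is at most $\|v\|^2\|w\|^2/(N-1)$.
\end{fact}

The irreducible representations $\rho_\lambda$ of $\Sym_N$ are indexed by the partitions $\lambda$ of $N$, and the transposed partition $\lambda'$ has $\rho_{\lambda'}\cong\mathrm{sgn}\otimes\rho_\lambda$. The \emph{level} of $\lambda$ is $N-\max\{\lambda_1,\lambda_1'\}$. On $\Alt_N$, level $0$ gives the trivial representation and level $1$ gives the standard representation $\rho_{\mathrm{std}}$, of dimension $N-1$. Estimates like the next one are well known.

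\begin{lemma}\label{lem:dim}
If $1\le d\le N/20$ and $\lambda$ has level at least $d$, then $\dim\rho_\lambda\ge (N/20d)^d$.
\end{lemma}

\begin{proof}
We may assume $\lambda_1\ge\lambda_1'$. If $\lambda_1<N/20$, all hooks have length at most $N/10$. The hook formula then gives dimension at least $(10/e)^N\ge e^N\ge(N/20d)^d$.

Otherwise pass to a subdiagram consisting of the first row and $d$ further boxes. This does not increase the number of standard tableaux. Write $1,\dots,d$ at the start of the first row. Any $d$ of the remaining $\lambda_1$ numbers may now be placed below that row, so the dimension is at least $\binom{\lambda_1}{d}\ge(N/20d)^d$.
\end{proof}

Call $A\subseteq\Sym_N$ \emph{$r$-spread} if, for every $j$, prescribing the images of any $j$ points multiplies the density of $A$ by at most $r^j$. This is called ``$\sqrt r$-global'' in~\cite{KL23}. Put $\widehat A(\lambda):=\E_{\tau\in A}\,\rho_\lambda(\tau)$. If $A$ has density $\mu$, Plancherel's formula reads $\sum_\lambda\dim\rho_\lambda\,\|\widehat A(\lambda)\|_{\HS}^2=1/\mu$. The terms with $\lambda_1=N-d$ sum to the squared norm of the degree-$d$ part of $1_A/\mu$.

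\begin{proposition}[Theorem 1.8 of~\cite{KL23}]\label{prop:KL}
There is an absolute constant $C_0$ with the following property. If $A\subseteq\Sym_N$ is $r$-spread with density $\mu$, and $1\le d\le\min\{\frac18\ln(1/\mu),10^{-5}N\}$, then
\[
\sum_{\lambda:\ \lambda_1=N-d}\dim\rho_\lambda\,\|\widehat A(\lambda)\|_{\HS}^2\le\Big(\frac{C_0r^2\ln(1/\mu)}{d}\Big)^d.
\]
\end{proposition}

\section{Upper Bounds}

We prove Theorem~\ref{thm:ub} here. Both algorithms build a test function $h_\sigma$ for each coset $\sigma H_S$ in $\Sym_n$. There are at most $2n^{|S|}\le e^{\ell_S}$ cosets. All the test functions are then checked on one common sample, by the median-of-means method.

Let $\E h=0$, $\|h\|\le1$, $0<\theta\le B$ and $\ell\ge1$. The procedure $\Verify(h,\theta,\ell)$ takes $\lceil8(\ell+6)\rceil$ batches of $\lceil64B/\theta\rceil$ samples, which is $O(B\ell/\theta)$ samples in all. It accepts if $h$ has average at least $\sqrt\theta/2$ on at least half of the batches.

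\begin{lemma}\label{lem:verify}
Suppose that the samples come from a $B$-density $G$. Except with probability $e^{-\ell-6}$, \Verify\ accepts if $\ip{h,G}\ge\sqrt\theta$ and rejects if $\ip{h,G}\le\sqrt\theta/4$.
\end{lemma}

\begin{proof}
A batch average has mean $\ip{h,G}$ and variance at most $\theta/64$. By Chebyshev's inequality it falls on the wrong side of $\sqrt\theta/2$ with probability at most $1/4$. Now apply Hoeffding's inequality to the batches.
\end{proof}

In particular, with $\ell=\ell_S$ and samples from $\calP$, the probability that any coset is accepted is at most $e^{-6}<1/100$. It remains to analyze each algorithm on samples from $\pi F$.

\subsection{Testing Truncation via a Junta Scan}

\begin{algo}[\JuntaScan]\ \\
\textbf{Input:} Samples from $\calP$ or from some $\pi F$.\\
\textbf{Output:} ``Un-truncated,'' or ``truncated'' and a set of variables.
\begin{enumerate}
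\item Let $S$ attain $M_1$. For each coset $\sigma H_S$, put $h_\sigma:=\sigma(F_S-1)/\sqrt{a_S}$.
\item If some $\Verify(h_\sigma,a_S,\ell_S)$ accepts, output ``truncated'' and $\sigma(S)$. Otherwise output ``un-truncated.''
\end{enumerate}
\end{algo}

\begin{proposition}
\JuntaScan\ uses $O(BM_1)$ samples. On $\pi F$, with probability at least $99/100$, it outputs ``truncated'' and a set $S'$ with $\Var((\pi F)_{S'})\ge a_S/16$.
\end{proposition}

\begin{proof}
We have $a_S\le B$ and $\ip{h_\pi,\pi F}=\ip{F_S-1,F}/\sqrt{a_S}=\sqrt{a_S}$. For any $\sigma$, the function $h_\sigma$ is an $H_{\sigma(S)}$-invariant unit vector of mean zero. Hence $\ip{h_\sigma,\pi F}^2\le\Var((\pi F)_{\sigma(S)})$. Lemma~\ref{lem:verify} and a union bound finish the proof.
\end{proof}

\subsection{Testing Truncation via Pairwise Correlation}

Assume $M_2\le n$, and let $S$ attain $M_2$. Write $s:=s_S$ and $u:=F-F_S$, and define
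\[
K(x,y):=\E_{\tau\in H_S}\big[(\tau u)(x)\,(\tau u)(y)\big].
\]

\begin{algo}[\PairScan]\ \\
\textbf{Input:} Samples from $\calP$ or from some $\pi F$.\\
\textbf{Output:} ``Un-truncated'' or ``truncated.''
\begin{enumerate}
\item Draw $q:=\lceil10^4B^2M_2\rceil$ samples $y_1,\dots,y_q$, and put $\theta:=qs^2/(4\cdot10^8B^3)$.
\item For each coset $\sigma H_S$, let $g_\sigma(x):=\sum_jK(\sigma^{-1}x,\sigma^{-1}y_j)$ and $h_\sigma:=g_\sigma/\|g_\sigma\|$, with $0/0:=0$.
\item Using fresh samples, output ``truncated'' if some $\Verify(h_\sigma,\theta,\ell_S)$ accepts. Otherwise output ``un-truncated.''
\end{enumerate}
\end{algo}

\begin{proposition}
\PairScan\ uses $O(B^2M_2)$ samples. On $\pi F$ it outputs ``truncated'' with probability at least $99/100$.
\end{proposition}

\begin{proof}
Each $g_\sigma$ has mean zero and depends only on the coset of $\sigma$. By symmetry we may take $\pi=\mathrm{id}$ and study $g:=g_{\mathrm{id}}$.

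For $\tau\in H_S$ we have $\phi(\tau)=a_S+\ip{u,\tau u}$, so $s^2=\E_\tau\ip{u,\tau u}^2$. View $K$ as a positive semidefinite operator on $L^2(\calP)$. Then
\[
KF=Ku,\qquad \ip{F,KF}=\ip{u,Ku}=\|K\|_{\HS}^2=s^2.
\]
Since $\|u\|^2\le B$, Fact~\ref{fact:quasi} gives $\|K\|\le3B/n$. Hence $\|Ku\|^2\le3Bs^2/n$.

The sum $\ip{g,F}=\sum_j(Ku)(y_j)$ has mean $qs^2$ and variance at most $qB\|Ku\|^2\le3qB^2s^2/n$. From $1/s\le M_2\le n$ we get $qs^2\ge10^4B^2/n$. By Chebyshev's inequality, $\ip{g,F}\ge qs^2/2$ except with probability $0.002$. Moreover,
\[
\E_{y_1,\dots,y_q}\|g\|^2\le qB\|K\|_{\HS}^2+q^2\|Ku\|^2\le10^5B^3qs^2,
\]
so $\|g\|^2\le10^8B^3qs^2$ except with probability $0.001$.

When both events occur, $\ip{h_{\mathrm{id}},F}\ge\sqrt\theta$. This also shows that $\theta\le\|F\|^2\le B$, so Lemma~\ref{lem:verify} applies. The number of samples is $q+O(B\ell_S/\theta)=O(B^2M_2)$.
\end{proof}

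\section{Lower Bounds}

By~\eqref{eq:second}, Theorem~\ref{thm:lb} amounts to a bound on the upper tail of $\phi$. We derive it from the following statement about arbitrary representations.

\begin{proposition}\label{prop:tail}
Let $v$ be a vector in an orthogonal representation of $\Alt_n$, and put $\phi(\pi):=\ip{v,\pi v}$. Let $a_I=\|P_Iv\|^2$ and $s_I$ be the mean and the standard deviation of $\phi$ over $H_I$. Suppose that $r\ge e$, $t\ge1$ and $k:=(t+1)/\ln r\le n/2$. Then with probability at least $1-e^{-t}$ over $\pi\in\Alt_n$,
\begin{equation}\label{eq:tail}
\phi(\pi)\le\max_{|I|\le k}a_I+Cr\sqrt t\,\max_{|I|\le k}s_I+\frac{Cr^2t}{n}\|v\|^2,
\end{equation}
where $C$ is an absolute constant.
\end{proposition}

By Fact~\ref{fact:quasi}, each $s_I$ in~\eqref{eq:tail} is at most $\|v\|^2\sqrt{3/n}$.

\subsection{A Tail Bound for Overlaps}

We first show that averaging over a spread set nearly annihilates every nontrivial representation.

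\begin{lemma}\label{lem:spread}
Let $r\ge e$ and $t\ge1$, and let $N$ be large. Suppose that $A\subseteq\Alt_N$ is $r$-spread and has density at least $e^{-2t}$, both as a subset of $\Sym_N$. Then $(N-1)\|\widehat A(\mathrm{std})\|_{\HS}^2=O(r^2t)$, and $\|\widehat A(\lambda)\|=O(r^2t/N)$ for every $\lambda$ of level at least $2$.
\end{lemma}

\begin{proof}
Write the density as $e^{-t_0}$. The first claim is Proposition~\ref{prop:KL} with $d=1$ if $t_0\ge8$, and it follows from Plancherel's formula otherwise.

For the second claim we may assume that $r^2t/N$ is below a small absolute constant, since $\|\widehat A(\lambda)\|\le1$. As $A$ consists of even permutations, $\|\widehat A(\lambda)\|=\|\widehat A(\lambda')\|$. So we may also assume $\lambda_1=N-d$, where $d\ge2$ is the level. If $d\le t_0/8$, Proposition~\ref{prop:KL} and Lemma~\ref{lem:dim} give
\[
\|\widehat A(\lambda)\|^2\le(40C_0r^2t/N)^d\le(40C_0r^2t/N)^2.
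\]
Otherwise $d\ge d_0:=\max\{2,\lceil t_0/8\rceil\}$, and $d_0\le2t$. Plancherel's formula and Lemma~\ref{lem:dim} then give
\[
\|\widehat A(\lambda)\|^2\le e^{8d_0}(20d_0/N)^{d_0}\le(40e^8t/N)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
We may work in the span of the orbit of $v$, which has finite dimension. Suppose that the set $Z\subseteq\Alt_n$ on which~\eqref{eq:tail} fails has probability greater than $e^{-t}$. Its density in $\Sym_n$ is then at least $e^{-t-1}$.

Among all sets of the form $U=\{\pi\in\Sym_n:\pi|_I=\sigma|_I\}$, choose one that maximizes $r^{-|I|}|Z\cap U|/|U|$. We may take $\sigma\in Z\cap U$. Comparison with $I=\emptyset$ shows that $|I|\le k$, and that
\[
A:=\sigma^{-1}(Z\cap U)\subseteq H_I
\]
has density at least $e^{-2t}$ in the symmetric group on the other $N:=n-|I|\ge n/2$ points. By maximality, $A$ is $r$-spread.

Put $w:=\sigma^{-1}v$, so that $\phi(\sigma\tau)=\ip{w,\tau v}$. Under $H_I$, split the space orthogonally as $V_0\oplus V_1\oplus V_2$: the invariant vectors, the copies of $\rho_{\mathrm{std}}$, and the rest. We bound the contribution of each part to $\E_{\tau\in A}\ip{w,\tau v}$.

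The part $V_0$ contributes $\ip{P_Iw,P_Iv}\le\sqrt{a_{\sigma(I)}a_I}$.

On $V_1$, represent the components of $v$ and $w$ by matrices $X$ and $Y$, with one column for each copy of $\rho_{\mathrm{std}}$. Schur orthogonality gives $s_I^2\ge\|XX^\top\|_{\HS}^2/(N-1)$. Since $\ip{w,\tau w}=\phi(\sigma\tau\sigma^{-1})$, it also gives $s_{\sigma(I)}^2\ge\|YY^\top\|_{\HS}^2/(N-1)$. Therefore
\[
\|YX^\top\|_{\HS}^2=\mathrm{tr}(Y^\top Y X^\top X)\le\|YY^\top\|_{\HS}\|XX^\top\|_{\HS}\le(N-1)\,s_{\sigma(I)}s_I.
\]
By Lemma~\ref{lem:spread}, the contribution $\ip{\widehat A(\mathrm{std}),YX^\top}_{\HS}$ is $O\big(r\sqrt{t\,s_{\sigma(I)}s_I}\big)$.

Every complex irreducible constituent of $V_2$ occurs in some $\rho_\lambda$ of level at least $2$. By Lemma~\ref{lem:spread}, $V_2$ contributes $O(r^2t\|v\|^2/n)$.

For a large enough $C$, the average of $\phi$ over $\sigma A\subseteq Z$ is thus at most the right side of~\eqref{eq:tail}. This contradicts the definition of $Z$.
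\end{proof}

\subsection{From Overlaps to Indistinguishability}

The next lemma is also used in Section~\ref{sec:junta}, so we state it for a general base measure.

\begin{lemma}\label{lem:key}
Let $|J|\le n/2$, and let $\calQ$ be an $H_J$-invariant probability measure. Let $R$ be a density with respect to $\calQ$ with $\|R\|_\calQ^2\le B$, and let $mB\le n^{1/2-\gamma}$. Suppose that for some $\delta\ge0$,
\[
m\,\Var_\calQ(P_{J\cup I}R)\le\delta+\frac{\gamma}{16}|I|\ln n\qquad\text{for all }I\subseteq[n]\setminus J.
\]
Then $\phi(\pi):=\ip{R-1,\pi(R-1)}_\calQ$ satisfies $\E_{\pi\in H_J}\,e^{m\phi(\pi)}\le e^\delta\big(1+O(n^{-\gamma/8})\big)$.
\end{lemma}

\begin{proof}
Put $r:=n^{\gamma/4}$ and
\[
\psi(t):=(t+1)\Big(\frac1r+\frac14\,\mathbf 1\{t+1\ge\ln r\}\Big).
\]
We claim that $\Pr[m\phi>\delta+\psi(t)]\le e^{-t}$ for all $t\ge0$.

For $1\le t\le\sqrt n$, apply Proposition~\ref{prop:tail} to $H_J\cong\Alt_{n-|J|}$ and multiply by $m$. The first term is at most $\delta+(t+1)/4$. It is at most $\delta$ when $t+1<\ln r$, since only $I=\emptyset$ is then allowed. The other two terms are
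\[
O\big(mBr\sqrt{t/n}+mBr^2t/n\big)\le t/r.
\]
For $t<1$, use the bound $\delta+1/r$ just obtained at $t=1$. For $t>\sqrt n$, use $m\phi\le mB\le t/4$. This proves the claim, and hence
\[
\E\,e^{m\phi-\delta}\le\int_0^\infty e^{\psi(t)-t}dt\le\int_0^\infty e^{(t+1)/r-t}dt+\int_{\ln r-1}^\infty e^{(t+1)/2-t}dt=1+O(r^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
A tester with $m$ samples forces $\dtv(\Mix^m_{\Alt_n}(F),\calP^{\otimes m})\ge0.98$. By~\eqref{eq:second}, no tester exists if $\E_{\Alt_n}e^{m\phi}\le2$.

For the first bound, apply Proposition~\ref{prop:tail} with $v=F-1$, $r=e$ and $1\le t\le n/4$. A set with $|I|\le t+1$ has $\ell_I\le3t\ln n$, $a_I\le\ell_I/M_1$ and $s_I\le\sqrt{\ell_I}/M_2$. So $\Pr[\phi>\kappa t]\le e^{-t}$ for
\[
\kappa:=C'\Big(\frac{\ln n}{M_1}+\frac{\sqrt{\ln n}}{M_2}+\frac Bn\Big),
\]
where $C'\ge4$ is an absolute constant. The same holds for $t>n/4$, because $\phi\le B$. Thus $m\kappa\le1/10$ implies $\E\,e^{m\phi}\le e^{m\kappa}/(1-m\kappa)<2$.

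For the second bound, let $m\le\min\{\gamma M_1/16,\,n^{1/2-\gamma}/B\}$. Then $ma_I\le\gamma\ell_I/16$ for all $I$. Lemma~\ref{lem:key} with $J=\emptyset$, $R=F$ and $\delta=\gamma/16$ gives $\E\,e^{m\phi}<2$.
\end{proof}

\section{The Junta Theorem}\label{sec:junta}

In this section $mB\le n^{1/2-\gamma}$, and implied constants may depend on $\gamma$. The plan is to enlarge $S$ until no further variables are informative, and then to compare $F$ with the new base measure $F_S$. The difficulty is that $F/F_S$ is large where $F_S$ is small. This costs the second moment argument a factor $\log n$ in the size of $S$, which we recover with a fractional moment.

\begin{proposition}\label{prop:stage1}
If $F\ge1/n$ is a $B$-density, there is a set $J$ with $|J|\le32mB/\gamma$ and
\[
\dtv\big(\Mix^m_{H_J}(F),F_J^{\otimes m}\big)=O(n^{-\gamma/16}).
\]
\end{proposition}

\begin{proposition}\label{prop:stage2}
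If $F>0$ is a $B$-density and $|J|\le32mB/\gamma$, there is a set $S\subseteq J$ with $|S|\le8mB/(\gamma^2\ln n)$ and
\[
\dtv\big(\Mix^m_{H_S}(F_J),F_S^{\otimes m}\big)=O(n^{-\gamma/4}).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:junta}(a)]
Replacing $F$ by $(1-1/n)F+1/n$ moves each $m$-sample law in the statement by at most $m/n$. So assume $F\ge1/n$, and take $J$ and $S$ from the two propositions. Apply a random element of $H_S\supseteq H_J$ to both laws in Proposition~\ref{prop:stage1}. This shows that $\Mix^m_{H_S}(F)$ is within $O(n^{-\gamma/16})$ of $\Mix^m_{H_S}(F_J)$, and the triangle inequality gives the first claim. Applying a random element of $\Sym_n$ gives the second.
\end{proof}

\subsection{A First Set of Variables}

\begin{proof}[Proof of Proposition~\ref{prop:stage1}]
Let $\Phi(J):=\E[-\ln F_J]\in[0,\ln n]$, and choose $J$ to maximize
\[
\Phi(J)-|J|\,\frac{\gamma\ln n}{32mB}.
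\]
Comparison with the empty set gives $|J|\le32mB/\gamma$. Put $\calQ:=F_J\cdot\calP$ and $R:=F/F_J$. Then $\|R\|_\calQ^2=\E[F^2/F_J]\le B\,\E[F/F_J]=B$.

Let $I$ be disjoint from $J$, and put $z:=P_{J\cup I}R=F_{J\cup I}/F_J$. Then $\E z=1$ and $\max\{1,z\}\le B/F_J$. The inequality $z-1-\ln z\ge(z-1)^2/(2\max\{1,z\})$ gives
\[
\Phi(J\cup I)-\Phi(J)=\E[z-1-\ln z]\ge\frac{\E[F_J(z-1)^2]}{2B}=\frac{\Var_\calQ(z)}{2B}.
\]
By maximality, $m\Var_\calQ(z)\le\gamma|I|\ln n/16$. Now apply Lemma~\ref{lem:key} with $\delta=0$, followed by~\eqref{eq:second}.
\end{proof}

\subsection{Shrinking the Set via a Fractional Moment}

We now prove Proposition~\ref{prop:stage2}. Let $\Psi(S):=-\E[F_S^\gamma]\in[-1,0]$, and choose $S\subseteq J$ to maximize
\[
\Psi(S)-|S|\,\frac{\gamma^2\ln n}{8mB}.
\]
Comparison with the empty set gives the required bound on $|S|$. Put
\[
\calQ:=F_S\cdot\calP,\qquad R:=F_J/F_S,\qquad R_I:=P_{S\cup I}R=F_{S\cup I}/F_S\quad(I\subseteq J\setminus S).
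\]
As before, $\|R\|_\calQ^2\le B$. Let $\beta:=1-\gamma$, and define
\[
g(z):=\begin{cases}1+\beta(z-1)&z\le1,\\ z^\beta&z\ge1,\end{cases}
\qquad\quad
D(I):=\E_\calQ\big[(R_I-1)(g(R_I)-1)\big].
\]
The function $g$ is increasing and concave.

\begin{lemma}\label{lem:D}
For every $I\subseteq J\setminus S$ we have $mD(I)\le\gamma|I|\ln n/4$.
\end{lemma}

\begin{proof}
Write $z:=R_I$ and
\[
\Delta(z):=1+\gamma(z-1)-z^\gamma=\gamma\int_1^z(1-t^{-\beta})\,dt.
\]
Since $\E[F_S^\gamma(z-1)]=0$, we have $\Psi(S\cup I)-\Psi(S)=\E[F_S^\gamma\Delta(z)]$. We claim that, pointwise,
\begin{equation}\label{eq:pointwise}
F_S\,(z-1)(g(z)-1)\le\frac{2B}{\gamma}\,F_S^\gamma\,\Delta(z).
\end{equation}

If $z\ge1$, concavity of the integrand gives $\Delta(z)\ge\frac\gamma2(z-1)(1-z^{-\beta})$. The left side of~\eqref{eq:pointwise} equals $F_S^\gamma F_{S\cup I}^\beta(z-1)(1-z^{-\beta})$, and $F_{S\cup I}^\beta\le B$.

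If $z\le1$, the bound $t^{-\beta}\ge1+\beta(1-t)$ gives $\Delta(z)\ge\frac\gamma2\beta(1-z)^2$. The left side equals $F_S^\gamma F_S^\beta\,\beta(1-z)^2$, and $F_S^\beta\le B$.

Taking expectations in~\eqref{eq:pointwise} and using the maximality of $S$ proves the lemma.
\end{proof}

Partition $H_S$ into \emph{cells}. Two permutations lie in the same cell if they have the same set $I:=\{i\in J\setminus S:\pi(i)\in J\}$ and agree on it. There are at most $|J|^{2j}$ cells with $|I|=j$. Since $|J|=o(\sqrt n)$, a cell $c$ containing $\sigma$ has the following properties.
\begin{itemize}
\item[(i)] Its probability in $H_S$ is at most $(2/n)^{|I|}$.
\item[(ii)] It is contained in the coset $\sigma H_{S\cup I}$. By a union bound, it fills at least a fraction $1-2|J|^2/n\ge1/2$ of this coset.
\item[(iii)] It is contained in $H_J\sigma H_J$. Indeed, $H_J$ is $|J|$-transitive on $[n]\setminus J$. So for $\pi\in c$ there is $h\in H_J$ such that $h\sigma$ agrees with $\pi$ on $J$, and then $(h\sigma)^{-1}\pi\in H_J$.
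\end{itemize}
Let $\Lambda_c(x_1,\dots,x_m):=\E_{\pi\in c}\prod_j(\pi R)(x_j)$. Write $\E_*$ for expectation over $m$ independent samples from $R\cdot\calQ$.

\begin{lemma}\label{lem:cell}
Every cell $c$ satisfies $\E_*\big[\Lambda_c^\beta\big]\le\exp(2n^{-\gamma})\,n^{\gamma|I|/2}$.
\end{lemma}

\begin{proof}
Fix $\sigma\in c$, and put
\[
y:=\sigma R_I,\qquad w:=\max\{1,y\}^\gamma,\qquad W:=\prod_jw(x_j).
\]
The function $y$ is invariant under $H_{S\cup\sigma(I)}$, and hence under $H_J$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\E_*\big[\Lambda_c^\beta\big]\le\big(\E_*[\Lambda_c/W]\big)^\beta\,\big(\E_*[W^{\beta/\gamma}]\big)^\gamma.
\end{equation}
The second expectation equals $p_2^m$, where $p_2:=\ip{R,\max\{1,y\}^\beta}_\calQ$. The first equals $\E_{\pi\in c}\ip{R/w,\pi R}_\calQ^m$.

Both $R/w$ and $R$ are $H_J$-invariant. By (iii), the inner product $\ip{R/w,\pi R}_\calQ$ takes a single value $p_1$ on $c$. Over the whole coset $\sigma H_{S\cup I}$ it has mean $\ip{R/w,y}_\calQ$. Its variance there is at most $2B^2/n$, by Fact~\ref{fact:quasi} and $w\ge1$. By (ii),
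\[
p_1\le\ip{R/w,y}_\calQ+2B/\sqrt n.
\]
Since $\beta y/w+\gamma\max\{1,y\}^\beta=g(y)$, the weighted AM--GM inequality gives
\[
p_1^\beta p_2^\gamma\le\beta p_1+\gamma p_2\le\ip{R,g(y)}_\calQ+2B/\sqrt n.
\]

Let $y':=R_{\sigma(I)}$. The invariance of $y$ and the identity $\E_\calQ y'=1$ give
\[
\ip{R,g(y)}_\calQ=\ip{y',g(y)}_\calQ=\E_\calQ[g(y)]+\E_\calQ[(y'-1)(g(y)-1)].
\]
The first term is at most $g(1)=1$, by concavity. Since $g$ is increasing,
\[
(y'-1)(g(y)-1)\le(y-1)(g(y)-1)+(y'-1)(g(y')-1),
\]
so the second term is at most $D(I)+D(\sigma(I))$. The right side of~\eqref{eq:holder} is therefore at most $\exp\big(mD(I)+mD(\sigma(I))+2mB/\sqrt n\big)$. Lemma~\ref{lem:D} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stage2}]
The density of $\Mix^m_{H_S}(F_J)$ with respect to $\calQ^{\otimes m}$ is $\Lambda:=\sum_c\Pr[c]\,\Lambda_c$. Both $\Lambda$ and $\calQ$ are $H_S$-invariant, so $\E_{\calQ^{\otimes m}}[\Lambda^{1+\beta}]=\E_*[\Lambda^\beta]$. By subadditivity of $t\mapsto t^\beta$, property (i) and Lemma~\ref{lem:cell},
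\[
\E_*[\Lambda^\beta]\le\sum_c\Pr[c]^\beta\,\E_*[\Lambda_c^\beta]\le\exp(2n^{-\gamma})\sum_{j\ge0}\Big(|J|^2\,(2/n)^{1-\gamma}\,n^{\gamma/2}\Big)^j=1+O(n^{-\gamma/2}),
\]
because $|J|^2=O(n^{1-2\gamma})$. By Jensen's inequality, the Kullback--Leibler divergence $\E_{\calQ^{\otimes m}}[\Lambda\ln\Lambda]$ is at most $\beta^{-1}\ln\E_{\calQ^{\otimes m}}[\Lambda^{1+\beta}]=O(n^{-\gamma/2})$. Pinsker's inequality finishes the proof.
\end{proof}

\subsection{Unknown Signs}

Now let $\calP=\calU_n$, and write $F^z(x):=F(x\oplus z)$. After a suitable shift $z$, the Hamming weight carries almost no information beyond its parity.

\begin{lemma}\label{lem:shift}
Let $k:=8mB/(\gamma^2\ln n)$. There is $z\in\zo^n$ such that every $S$ with $|S|\le k$ satisfies
\[
\chi^2\big(P_S(F^z)\,\big\|\,(F_S^\oplus)^z\big)=O(mB^2/n).
\]
\end{lemma}

\begin{proof}
Fix $S$, and put $N:=n-|S|$ and $u:=(F-F_S^\oplus)/(F_S^\oplus)^{1/2}$, with $0/0:=0$. Then $\|u\|^2\le B$. The conditional mean of $u$ given $x_S$ and the parity is zero. So $\widehat u(U\cup V)=0$ whenever $U\subseteq S$ and $V\in\{\emptyset,[n]\setminus S\}$. Since $(F_S^\oplus)^z$ is $H_S$-invariant, the divergence equals
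\[
\|P_S(u^z)\|^2=\sum_{d=1}^{N-1}\binom Nd^{-1}Y_d(z),\qquad
Y_d(z):=\sum_{U\subseteq S}\Big(\sum_{V\subseteq[n]\setminus S,\ |V|=d}\widehat u(U\cup V)\chi_V(z)\Big)^2.
\]

Let $z$ be uniform, so that $\sum_d\E Y_d\le B$. Put $d':=\min\{d,N-d\}$ and $q:=\lceil k\ln n\rceil+3$. Then $q=O(mB)$ and $q^2=o(N)$. Up to a factor $\chi_{[n]\setminus S}(z)$, each inner sum is a polynomial of degree $d'$. Bonami's inequality~\cite[Theorem 9.21]{OD14} therefore gives $\|Y_d\|_q\le(2q)^{d'}\E Y_d$.

For $d'\le q$ we have $(2q)^{d'}/\binom Nd\le(2qd'/N)^{d'}\le2q/N$. The sum of these terms has $L^q$ norm at most $2qB/N$, so it exceeds $2eqB/N$ with probability at most $e^{-q}$. The sum of the terms with $d'>q$ has mean at most $B(q/N)^q$, so it exceeds $eqB/N$ with probability at most $e^{-q}$.

There are at most $2n^k\le2e^{q-3}$ sets $S$. The total failure probability is thus at most $4e^{-3}<1$.
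\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:junta}(b)]
Take $z$ from Lemma~\ref{lem:shift}, and apply part (a) to $F^z$ to obtain $S$. The $m$-fold products of $P_S(F^z)$ and $(F_S^\oplus)^z$ are within total variation distance $O(mB/\sqrt n)=O(n^{-\gamma})$. So $\Mix^m_{H_S}(F^z)$ is within $2n^{-\gamma/20}$ of $((F_S^\oplus)^z)^{\otimes m}$. Now apply a random element of $\Gamma_n$ to both laws.
\end{proof}

\subsection{Optimality}\label{sec:sharp}

\paragraph{The number of variables.} As in~\cite{HN23}, parities are the extremal example. Let $m\le\sqrt n$ and $F=1+\chi_U$, where $|U|=\lfloor(m-10)/\log_2n\rfloor\ge1$. On samples from $F$, some parity of $|U|$ variables is constant. On $m$ uniform samples this event has probability at most $2^{-9}$, and it is $\Gamma_n$-invariant. If $|S|<|U|$, then $F_S^\oplus=1$ and $\Var(F_S)\le2/n$, so $m$ samples from either density are $o(1)$-close to uniform. Both parts of Theorem~\ref{thm:junta} therefore need $|S|\ge|U|$.

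\paragraph{The number of samples.} Let $n$ be even, write $\xi_i:=(-1)^{x_i}$, and truncate to the set
\[
\textstyle\sum_{i\le n/2}\xi_i>\sum_{i>n/2}\xi_i.
\]
Here $B\le3$. The mean $\mu$ of $\xi$ has entries $\pm\Theta(n^{-1/2})$ of equal magnitude, and they sum to zero. If $|S|\le n/10$, the mean of $\xi$ under $F_S$ or $F_S^\oplus$ has squared length at most $\|\mu\|^2/9$.

Under any $3$-density, the average of $\ip{\xi,\xi'}$ over pairs of distinct samples is an unbiased estimate of this squared length, with variance $O(n/m^2+1/m)$. This statistic is $\Gamma_n$-invariant. So both conclusions fail for every $|S|\le n/10$ once $m$ is a large constant times $\sqrt n$.

\section{Consequences}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Suppose that the Fourier condition holds. Under $F=f/\vol(f)$, the mean of $\chi_U$ has absolute value at least $|\widehat f(U)|$. With $O(\log n)$ samples we can estimate the means of all $O(n^k)$ listed characters to within $\tau/3$, and that of $\chi_{[n]}$ to within $\frac13\sqrt{\tau/\ln n}$. This gives a tester.

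Conversely, suppose that $m=O(\log n)$ samples suffice. Fix $f\in\mathcal C_n$, let $\gamma=1/4$ and $B=1/\alpha$, and take $z$ from Lemma~\ref{lem:shift}. The class is closed under $\Gamma_n$, so $m^*(F^z)\le m$. Theorem~\ref{thm:lb} gives a set $S$ with $\Var(P_S(F^z))\ge\ell_S/(64m)$. This variance is at most $B$, so $|S|\le64mB/\ln n=O(1)$ and Lemma~\ref{lem:shift} applies to $S$. Since $F_S^\oplus\le B$,
\[
\Var(F_S^\oplus)=\Var(P_S(F^z))-\|P_S(F^z)-(F_S^\oplus)^z\|^2\ge\frac{\ell_S}{64m}-O\Big(\frac{\log n}{n}\Big)\ge\frac{\ell_S}{100m}.
\]
If $S=\emptyset$, this says that $\widehat F([n])^2=\Omega(1/\log n)$. Otherwise the variance is $\Omega(1)$. It is the sum of $\widehat F(U)^2$ over the $O(1)$ nonempty sets $U$ with $U\subseteq S$ or $[n]\setminus U\subseteq S$, so one of these coefficients is $\Omega(1)$. Finally, $|\widehat f(U)|\ge\alpha|\widehat F(U)|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iso}]
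(a) Let $f'$ be the approximation that witnesses $k_{\eps/3}(f)$. It has at most $n^{k_{\eps/3}(f)}$ relabelings. A relabeling of $f$ is within $\eps/3$ of one of them. A function that is $\eps$-far from all relabelings of $f$ is $2\eps/3$-far from all of them. Estimating these distances gives the upper bound.

For the lower bound, a labeled example has density $F(x,y)=2\cdot\mathbf 1\{y=f(x)\}$ on $\zo^n\times\zo$. Suppose that $2m\le n^{1/2-\gamma}$ and $16m/(\gamma^2\ln n)<k_{2\eps}(f)$, and take $S$ from Theorem~\ref{thm:junta}(a). Under $F_S$, the point $x$ is uniform and its label is Bernoulli with mean $p(x):=(P_Sf)(x)$. Since $|S|<k_{2\eps}(f)$, we have $\E\min\{p,1-p\}>2\eps$.

Draw a function $h$ with independent values $h(x)\sim\mathrm{Bernoulli}(p(x))$. By Hoeffding's inequality, $h$ is $\eps$-far from every relabeling of $f$, except with probability $n!\exp(-2\eps^22^n)=o(1)$. The law of $m$ examples of a random relabeling of $h$ is within $m^2/2^n$ of $\Mix^m_{\Sym_n}(F_S)$. It is therefore within $o(1)$ of $\Mix^m_{\Sym_n}(F)$, and no tester exists.

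(b) Fix the learner's coins and unlabeled points so that it succeeds on $\pi f$ for at least half of all $\pi\in\Alt_n$. It now has at most $2^m$ possible outputs. One of them is within $\eps$ of $\pi f$ for at least a fraction $2^{-m-1}$ of all $\pi$. By the triangle inequality, $v:=(-1)^f$ satisfies
\[
\Pr_{\pi\in\Alt_n}\big[\ip{v,\pi v}\ge1-4\eps\big]\ge2^{-m-1}.
\]
Apply Proposition~\ref{prop:tail} with $t=m+1$ and $r=n^{\gamma/4}$. The last two terms of~\eqref{eq:tail} are $o(1)$. So some $I$ with $|I|\le4(m+2)/(\gamma\ln n)$ has
\[
\E|P_Iv|\ge\|P_Iv\|^2\ge1-4\eps-o(1).
\]
The sign of $P_Iv$ is a function of $(x_I,|x|)$. It differs from $v$ with probability $(1-\E|P_Iv|)/2\le2\eps+o(1)\le3\eps$.
\end{proof}

\end{document}
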